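\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\ada}{ada}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[Prescribed singular values in kernels]{Prescribed singular values in the kernels of matrix measurements}
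\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability of low-rank matrix recovery is governed by inequalities among the singular values of the matrices in the kernel of the measurement map. We ask which lists of singular values must occur \emph{exactly} in every such kernel. We prove that a list of rank $r$ and stable rank $s$ occurs in every subspace of the $N\times N$ real matrices of codimension at most $cs(N-r+1)$, where $c>0$ is universal. In particular, for every $1\le k\le N$, the least codimension of a subspace containing no partial isometry of rank $k$ is of order $k(N-k+1)$. The proof goes through a Gaussian width criterion for a subspace to contain an orthogonal matrix.
\end{abstract}

\maketitle

\section{Introduction}

In low-rank matrix recovery, an unknown element $X$ of the space $M_N$ of real $N\times N$ matrices is observed through a linear map $\cA:M_N\to\R^m$. What can be recovered depends on the singular values of the matrices in $\ker\cA$. Ch\'avez-Dom\'{\i}nguez and Kutzarova \cite{CK} showed that the stability of nuclear norm minimization is equivalent to the \emph{Matrix Width Property}
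\begin{equation}\label{eqn-MWP}
\n{X}_{S_2}\le C_0\sqrt{N/m}\,\n{X}_{S_1},\qquad X\in\ker\cA .
\end{equation}
By a theorem of Carl and Defant \cite{CD}, maps satisfying \eqref{eqn-MWP} with a universal constant $C_0$ exist for all $N$ and $m$. The best inequalities of this kind between other Schatten quasi-norms are described by Gelfand widths. These were computed in \cite{CK} for $0<p\le1$, $p<q\le2$, and in most of the remaining cases in \cite{HPV,PS,Prochno}.

Inequality \eqref{eqn-MWP} keeps certain lists of singular values out of the kernel. A lower bound for a Gelfand width says that the kernel contains some matrix with a large ratio of two quasi-norms, but it does not identify the singular values of that matrix. This suggests a more precise question.
\begin{quote}
\emph{Which lists of singular values occur in the kernel of every linear map $\cA:M_N\to\R^m$?}
\end{quote}
For a nonzero list $\sigma=(\sigma_1\ge\dots\ge\sigma_N\ge0)$, let $\cO_\sigma$ be the set of matrices with singular values $\sigma$, and put
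$$
m(\sigma):=\min\big\{m \;:\; \ker\cA\cap\cO_\sigma=\emptyset\text{ for some linear }\cA:M_N\to\R^m\big\}.
$$
For vectors the corresponding question is trivial: a nonzero vector has finitely many signed permutations, and the kernel of one generic functional misses them all. For matrices the answer turns out to be very different.

Some related facts are known. A subspace of codimension less than $Nk$ contains a nonzero matrix supported on $k$ columns, and by a theorem of Flanders \cite{Flanders} a subspace of codimension less than $N(N-k+1)$ contains a matrix of rank at least $k$. Extremal arguments produce matrices whose largest eigenvalue or singular value has high multiplicity \cite{FL,HPV}, without prescribing the smaller ones. As for the whole list, if $\sigma$ has $r$ nonzero entries then choosing orthogonal columns one at a time gives $m(\sigma)>N-r$; see Song and Xia \cite{SX} for inhomogeneous equations in this range. Lau, Ng and Tsing \cite{LNT} proved that linear images of special orthogonal orbits in about $\log_2N$ dimensions are star-shaped about the origin, which gives $m(\sigma)>\log_2N$ for $N\ge3$. The problem of finding a unitary matrix in a subspace is studied computationally in \cite{HS}, and the singular values allowed by a zero--nonzero pattern are studied in \cite{CS}. We know of no earlier result that prescribes all the singular values in an arbitrary subspace of codimension much larger than $N$, which is the relevant range for recovery.

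In this paper we prove that
\begin{equation}\label{eqn-intro}
m(\sigma)\ \ge\ c\,\frac{\n{\sigma}_{\ell_2}^2}{\n{\sigma}_{\ell_\infty}^2}\,(N-r+1).
\end{equation}
This is sharp for partial isometries of every rank:
$$
m(\underbrace{1,\dots,1}_{k},0,\dots,0)\asymp k(N-k+1),\qquad 1\le k\le N.
$$
It is also sharp whenever $r\le N/2$ and $\n{\sigma}_{\ell_1}\n{\sigma}_{\ell_\infty}$ is comparable to $\n{\sigma}_{\ell_2}^2$. For those lists, the Matrix Width Property is the only obstruction, up to a constant factor in $m$. We do not determine the order of $m(\sigma)$ for every list; see Remark \ref{remark-gap}.

The paper has four more sections. Section \ref{sec-prelim} collects the known results that we use. In Section \ref{sec-orthogonal} we prove that a subspace contains an orthogonal matrix if it lies close to a Gaussian matrix in the operator norm. An arbitrary kernel need not have this property, and Section \ref{sec-Gibbs} shows how to choose singular vectors that reduce the problem to a subspace that does. Section \ref{sec-main} contains the main theorem and its consequences for recovery.

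\section{Notation and preliminaries}\label{sec-prelim}

All matrices are real. The letters $c$ and $C$ denote positive universal constants, and $\asymp$ is equivalence up to such constants; subscripts indicate dependence on a parameter. The space $M_{a,d}$ of $a\times d$ matrices carries the inner product $\pair{A}{B}=\tr(A^TB)$ and the Schatten norms $\n{\cdot}_{S_p}$, with unit balls $B_{S_p}$. We write $|A|=(A^TA)^{1/2}$. The set $\St(N,r)=\{V\in M_{N,r}:V^TV=I\}$ is equipped with its uniform probability measure.

The \emph{rank} of a list $\sigma$ is the number $r$ of its nonzero entries. Its \emph{stable rank} and \emph{effective rank} are
$$
\sr(\sigma):=\frac{\n{\sigma}_{\ell_2}^2}{\n{\sigma}_{\ell_\infty}^2},\qquad
\er(\sigma):=\frac{\n{\sigma}_{\ell_1}^2}{\n{\sigma}_{\ell_2}^2},
$$
and they satisfy $1\le\sr(\sigma)\le\er(\sigma)\le r$.

\subsection{Gaussian widths}

The Gaussian width of a nonempty bounded set $\cT\subset M_{a,d}$ is
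$$
w(\cT):=\E\sup_{A\in\cT}\pair{G}{A},
$$
where $G$ has independent standard Gaussian entries. By the Sudakov--Fernique inequality \cite[Thm. 7.2.11]{Vershynin}, a map that is $1$-Lipschitz for the $S_2$-norms does not increase Gaussian width. We will combine this with the inequality of Araki and Yamagami \cite{AY},
\begin{equation}\label{eqn-AY}
\big\||A|-|B|\big\|_{S_2}\le\sqrt2\,\n{A-B}_{S_2},
\end{equation}
which extends to rectangular matrices by padding with zeros.

The next result is due to Bandeira, Boedihardjo and van Handel. It is \cite[Cor. 2.2 and Lemma 2.5]{BBvH} for orthonormal coefficients, in which case their parameter $v(X)$ equals $1$.

\begin{theorem}\label{thm-BBvH}
Let $n\ge2$, let $(F_i)$ be an orthonormal family in $M_n$, and suppose that $\sum_iF_i^TF_i$ and $\sum_iF_iF_i^T$ have operator norm at most $\lambda$. If $(g_i)$ are independent standard Gaussians, then
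$$
\E\Big\|\sum_ig_iF_i\Big\|_{S_\infty}\le2\lambda^{1/2}+C\lambda^{1/4}(\log n)^{3/4}.
$$
\end{theorem}

\subsection{Random orthogonal matrices}

If $O$ is uniformly distributed on the orthogonal group $\mathrm{O}(k)$ and $\cT\subset M_k$, then
\begin{equation}\label{eqn-Haar}
\E\sup_{A\in\cT}\pair{O}{A}\le\frac{2}{\sqrt k}\,w(\cT).
\end{equation}
This comparison goes back to Marcus and Pisier \cite{MP}. To check the constant, write $G=O|G|$ with independent factors, so that $\E[G\mid O]=\gamma O$ with $\gamma=k^{-1}\E\n{G}_{S_1}$. Since $\E\n{G}_{S_2}^2=k^2$ and $\E\n{G}_{S_4}^4\le3k^3$, H\"older's inequality gives $\gamma\ge\sqrt{k/3}$, and \eqref{eqn-Haar} follows from Jensen's inequality.

If $V$ is uniform on $\St(N,r)$ and $j+r\le N$, then the matrix $Z$ formed by the first $j$ rows of $V$ has density proportional to
\begin{equation}\label{eqn-corner}
\det(I-Z^TZ)^{(N-j-r-1)/2}
\end{equation}
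on $\{Z\in M_{j,r}:\n{Z}_{S_\infty}<1\}$; see \cite[Ch. 7]{Eaton}. We only need the case $j=N-r-1$, in which $Z$ is uniform on this ball.

\section{Subspaces that contain an orthogonal matrix}\label{sec-orthogonal}

For a subspace $\cK\subset M_n$, duality shows that $w(\cK\cap B_{S_1})$ is the expected operator-norm distance from $G$ to $\cK^\perp$. It never exceeds $\E\n{G}_{S_\infty}\le2\sqrt n$. We show that improving this trivial bound by a constant factor already forces $\cK^\perp$ to meet the orthogonal group.

\begin{theorem}\label{thm-orthogonal}
Let $\cK$ be a subspace of $M_n$ with $w(\cK\cap B_{S_1})\le10^{-6}\sqrt n$. Then $\cK^\perp$ contains an orthogonal matrix.
\end{theorem}

The proof uses one lemma five times. Let $d\ge2$ and $k=\lfloor d/2\rfloor$. For $O\in\mathrm{O}(k)$, define $Q_O\in\St(d,\lceil d/2\rceil)$ by
$$
Q_O=\frac1{\sqrt2}\begin{pmatrix}O\\-I\end{pmatrix}\ \text{ if $d$ is even},\qquad
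Q_O=\frac1{\sqrt2}\begin{pmatrix}O&0\\-I&0\\0&\sqrt2\end{pmatrix}\ \text{ if $d$ is odd}.
$$
The lemma is modeled on Talagrand's random halving argument for subspaces of $L_1$ \cite{Talagrand}, with \eqref{eqn-AY} in place of the scalar contraction principle.

\begin{lemma}\label{lemma-halving}
If $\cT\subset M_{a,d}$ is nonempty and bounded, and $O$ is uniform on $\mathrm{O}(k)$, then
$$
\E\sup_{A\in\cT}\Big(\tfrac12\n{A}_{S_1}-\n{AQ_O}_{S_1}\Big)\le\frac{2}{\sqrt k}\,w(\cT).
$$
\end{lemma}

\begin{proof}
Let $\Phi(A)$ be the block of $|A|$ in rows $1,\dots,k$ and columns $k+1,\dots,2k$. Then
$$
\n{AQ_O}_{S_1}=\big\||A|Q_O\big\|_{S_1}\ge\tr\big(Q_O^T|A|Q_O\big)\ge\tfrac12\n{A}_{S_1}-\pair{O}{\Phi(A)}.
$$
The symmetric matrix $|A|$ contains both $\Phi(A)$ and its transpose as blocks, so $\Phi$ is $1$-Lipschitz by \eqref{eqn-AY}. Hence $w(\Phi(\cT))\le w(\cT)$, and \eqref{eqn-Haar} applies.
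\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-orthogonal}]
Put $\varepsilon=10^{-6}$ and $\cT=\cK\cap B_{S_1}$. The seminorm
$$
\rho(X):=\sup_{A\in\cT}\pair{X}{A}
$$
vanishes exactly on $\cK^\perp$ and satisfies $\rho(X)\le\n{X}_{S_\infty}$. We may assume $\cK\ne\{0\}$. Then $\cT$ contains a pair $\pm A$ with $\n{A}_{S_2}\ge n^{-1/2}$, so $w(\cT)\ge\sqrt{2/(\pi n)}$, and the hypothesis forces $n\ge6$. Let $k=\lceil n/4\rceil$. We partition $n\times n$ matrices into blocks $(A_{ij})_{i,j=1}^3$ according to $n=k+k+(n-2k)$. Each of the three parts is at least $n/4$.

\medskip
\noindent\textbf{STEP 1:} One off-diagonal block controls the nuclear norm.

Apply Lemma \ref{lemma-halving} to $\cT$, and fix an $O$ for which the supremum is at most its mean. Do the same for the set $\cT Q_O$, then transpose and do it twice more. Each of the four sets is a contractive image of $\cT$, so its width is at most $\varepsilon\sqrt n$. The number $d$ of columns is $n$ or $\lceil n/2\rceil$, so $\lfloor d/2\rfloor\ge n/6$ and each error is at most $2\sqrt6\,\varepsilon\le5\varepsilon$. We obtain $V,W\in\St(n,k)$ with
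$$
\n{W^TAV}_{S_1}\ge\tfrac1{16}\n{A}_{S_1}-10\varepsilon,\qquad A\in\cT.
$$
Multiplying $\cK$ on either side by an orthogonal matrix affects neither the hypothesis nor the conclusion. We may therefore assume that
\begin{equation}\label{eqn-block}
\n{A_{21}}_{S_1}\ge\tfrac1{16}\n{A}_{S_1}-10\varepsilon,\qquad A\in\cT.
\end{equation}

\medskip
\noindent\textbf{STEP 2:} An approximate solution at which $\mathrm{O}(n)$ is transversal to $\cK^\perp$.

Let $U=\diag(O_1,O_2,O_3)$, where the blocks are independent uniform orthogonal matrices. Applying \eqref{eqn-Haar} to each block gives $\E\rho(U)\le12\varepsilon$. The $(2,1)$ block of $U^TA-A^TU$ is
$$
O_2^TA_{21}-(A_{12})^TO_1=-\sqrt2\,\widetilde A\,Q_{O_1},\qquad
\widetilde A:=\big((A_{12})^T\ \ O_2^TA_{21}\big)\in M_{k,2k}.
$$
For fixed $O_2$, the map $A\mapsto\widetilde A$ is an $S_2$-contraction and $\|\widetilde A\|_{S_1}\ge\n{A_{21}}_{S_1}$. Lemma \ref{lemma-halving}, applied conditionally on $O_2$, shows that
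$$
\tau(U):=\sup_{A\in\cT}\Big(\tfrac12\n{A_{21}}_{S_1}-\n{U^TA-A^TU}_{S_1}\Big)
$$
has expectation at most $4\varepsilon$. Both $\rho(U)$ and $\tau(U)$ are nonnegative, so we can fix $U$ such that both are at most $16\varepsilon$. If $A\in\cK$ and $\n{A}_{S_1}=1$, then \eqref{eqn-block} gives $\n{U^TA-A^TU}_{S_1}\ge\frac1{32}-21\varepsilon\ge\frac1{40}$. By homogeneity,
\begin{equation}\label{eqn-transversal}
\n{A}_{S_1}\le40\n{U^TA-A^TU}_{S_1},\qquad A\in\cK.
\end{equation}

\medskip
\noindent\textbf{STEP 3:} Correction to an exact solution.

We claim that for each $X\in M_n$ there is a skew-symmetric $D$ with
\begin{equation}\label{eqn-linear}
X+UD\in\cK^\perp,\qquad\n{D}_{S_\infty}\le80\rho(X).
\end{equation}
By \eqref{eqn-transversal}, the rule $U^TA-A^TU\mapsto-\pair{X}{A}$, for $A\in\cK$, defines a linear functional of norm at most $40\rho(X)$ on a subspace of $S_1^n$. By the Hahn--Banach theorem it is represented by a matrix $Z$ with $\n{Z}_{S_\infty}\le40\rho(X)$. Since $\pair{Z}{U^TA-A^TU}=\pair{U(Z-Z^T)}{A}$, the matrix $D=Z-Z^T$ satisfies \eqref{eqn-linear}.

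We finish with the iteration of Graves \cite{Graves}. Let $K_0=0$. Given a skew-symmetric $K_t$, let $D_t$ be provided by \eqref{eqn-linear} for $X=Ue^{K_t}$, and put $K_{t+1}=K_t+D_t$. Writing $\rho_t=\rho(Ue^{K_t})$, we show by induction that
$$
\rho_t\le2^{-t}\rho_0,\qquad\n{K_t}_{S_\infty}\le160\rho_0(1-2^{-t}).
$$
If both hold for $t$, then $\n{D_t}_{S_\infty}\le80\rho_t$ gives the second for $t+1$. In particular $K_t$ and $K_{t+1}$ have norm at most $2560\varepsilon\le1/200$. Since $Ue^{K_t}+UD_t\in\cK^\perp$, comparing the two exponential series term by term gives
$$
\rho_{t+1}\le\n{e^{K_{t+1}}-e^{K_t}-D_t}_{S_\infty}\le(e^{1/200}-1)\n{D_t}_{S_\infty}\le\tfrac12\rho_t.
$$
Thus $K_t$ converges to a skew-symmetric $K$, and the orthogonal matrix $Ue^K$ satisfies $\rho(Ue^K)=0$.
\end{proof}

We will use the theorem in the following form.

\begin{corollary}\label{cor-marginals}
There is a universal constant $\delta\in(0,1)$ with the following property. If $r\le n$ and $(F_i)$ is an orthonormal family in $M_{n,r}$ with
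\begin{equation}\label{eqn-marginals}
\Big\|\sum_iF_i^TF_i\Big\|_{S_\infty}\le\delta n,\qquad\Big\|\sum_iF_iF_i^T\Big\|_{S_\infty}\le\delta n,
\end{equation}
then some $W\in\St(n,r)$ satisfies $\pair{W}{F_i}=0$ for all $i$.
\end{corollary}

\begin{proof}
If $n=1$ the family is empty, so let $n\ge2$. Pad the $F_i$ with zero columns and let $\cK\subset M_n$ be their span. The orthogonal projection of $G$ onto $\cK$ is distributed as $\sum_ig_iF_i$. By Theorem \ref{thm-BBvH} and the inequality $(\log n)^3\le2n$,
$$
w(\cK\cap B_{S_1})\le\E\Big\|\sum_ig_iF_i\Big\|_{S_\infty}\le C\delta^{1/4}\sqrt n.
$$
For small $\delta$, Theorem \ref{thm-orthogonal} gives an orthogonal matrix in $\cK^\perp$. Its first $r$ columns form $W$.
\end{proof}

For example, for any set of positions with at most $\delta n$ in each row and column, there is an $n\times n$ orthogonal matrix that vanishes at all of them.

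\section{Choosing the singular vectors through a Gibbs measure}\label{sec-Gibbs}

Throughout this section $1\le r\le N$, $\Sigma$ is an $r\times r$ diagonal matrix with positive diagonal entries and $\n{\Sigma}_{S_\infty}=1$, and
$$
s:=\tr\Sigma^2,\qquad\kappa(\Sigma):=\max\{N,\ s(N-r+1)\}.
$$
We look for a kernel element of the form $UW\Sigma V^T$, where $U$, $W$ and $V$ have orthonormal columns. Once $U$ and $V$ are fixed, the measurements are linear equations in $W$, and we want these equations to satisfy \eqref{eqn-marginals} after orthonormalization.

The two sums in \eqref{eqn-marginals} are matrix analogues of leverage scores. Scalar leverage scores can be made small by reweighting \cite{Cohen}, but here reweighting would change the singular values. Instead we draw $U$ and $V$ from a distribution that depends on the measurements. Its analysis rests on the following estimate for the matrix Bingham distribution (see \cite{Chikuse} for background).

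\begin{lemma}\label{lemma-Bingham}
Let $B\in M_N$ be positive semidefinite, and for $V\in\St(N,r)$ write $Y=\Sigma V^TBV\Sigma$. If $V$ has density proportional to $\exp(-\frac12\tr Y)$ with respect to the uniform measure, then
$$
\Prob\big(\n{Y}_{S_\infty}>65N\big)\le\frac1{100}+\frac{4\,\E\tr Y}{\kappa(\Sigma)}.
$$
\end{lemma}

\begin{proof}
If $\kappa(\Sigma)=N$, this follows from Markov's inequality. Otherwise $\ell:=N-r\ge1$ and $\kappa(\Sigma)\le2s\ell$. By invariance we may assume that $B=\diag(b_1,\dots,b_N)$ with $b_1\ge\dots\ge b_N\ge0$. Put $b=b_\ell$.

\medskip
\noindent\emph{Case 1:} $b>N$.

Let $S=V\Sigma^2V^T$, so that $0\le S\le I$, $\tr S=s$ and $\tr Y=\sum_ib_iS_{ii}$. For $i\ne j$, rotate rows $i$ and $j$ of $V$ with velocities $\dot V_i=V_j$ and $\dot V_j=-V_i$. The derivative of $S_{ij}$ is $S_{jj}-S_{ii}$, and that of $\tr Y$ is $2(b_i-b_j)S_{ij}$. Since the rotation preserves the uniform measure, the derivative of $S_{ij}\exp(-\frac12\tr Y)$ integrates to zero. That is,
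$$
\E(S_{jj}-S_{ii})=(b_i-b_j)\,\E S_{ij}^2.
$$
Summing over $j$, we get
$$
s-N\,\E S_{ii}\le b_i\,\E(S^2)_{ii}\le b_i\,\E S_{ii}.
$$
Consequently
$$
\E\tr Y\ge s\sum_{i=1}^N\frac{b_i}{N+b_i}\ge\frac{s\ell}2\ge\frac{\kappa(\Sigma)}4,
$$
and the asserted bound holds because its right side exceeds $1$.

\medskip
\noindent\emph{Case 2:} $b\le N$.

If $\ell=1$ then $\n{Y}_{S_\infty}\le b\le N$, so assume $\ell\ge2$. Split off the first $\ell-1$ coordinates, writing
$$
B=\begin{pmatrix}B_1&0\\0&B_2\end{pmatrix},\qquad V=\begin{pmatrix}Z\\V'\end{pmatrix},\qquad\Lambda(Z):=(B_1-bI)^{1/2}Z\Sigma.
$$
Since $B_1\ge bI$ and $B_2\le bI$, we have $Y\le b\Sigma^2+\Lambda(Z)^T\Lambda(Z)$. It therefore suffices to prove that
\begin{equation}\label{eqn-Lambda}
\Prob\big(\n{\Lambda(Z)}_{S_\infty}>8\sqrt N\big)\le\tfrac1{100}.
\end{equation}

Take the polar decomposition $V'\Sigma=OR$, where $O\in\St(r+1,r)$ and
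$$
R^2=\Sigma^2-\Sigma Z^TZ\Sigma.
$$
Under the uniform measure on $\St(N,r)$, the matrix $Z$ is uniform on the operator-norm unit ball by \eqref{eqn-corner}, and so $R$ is almost surely invertible. Left multiplication of $V'$ by $\mathrm{O}(r+1)$ preserves that measure, fixes $Z$ and acts transitively on $O$. Hence, under the uniform measure, $O$ is independent of $Z$.

Put $T=O^T(bI-B_2)O$, which is positive semidefinite and depends only on $O$. Then
\begin{align*}
\tr Y&=bs+\n{\Lambda(Z)}_{S_2}^2-\tr(TR^2)\\
&=bs-\tr(T\Sigma^2)+\n{\Lambda(Z)}_{S_2}^2+\big\|Z\Sigma T^{1/2}\big\|_{S_2}^2.
\end{align*}
So, under the distribution in the lemma, the conditional density of $Z$ given $O$ is proportional to $\exp(-\frac12\n{\Lambda(Z)}_{S_2}^2)\varphi(Z)$, where
$$
\varphi(Z)=\exp\big(-\tfrac12\|Z\Sigma T^{1/2}\|_{S_2}^2\big)\,\mathbf{1}_{\{\n{Z}_{S_\infty}<1\}}
$$
is even and log-concave. Marginals of log-concave functions are log-concave \cite{Prekopa}, so
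$$
\psi(\Theta):=\int\exp\big(-\tfrac12\n{\Lambda(Z)-\Theta}_{S_2}^2\big)\varphi(Z)\,dZ
$$
is log-concave. It is also even, and thus maximal at $0$. It follows that
$$
\E\big[e^{\pair{\Theta}{\Lambda(Z)}}\bigm|O\big]=e^{\n{\Theta}_{S_2}^2/2}\,\frac{\psi(\Theta)}{\psi(0)}\le e^{\n{\Theta}_{S_2}^2/2}.
$$
In particular $\Prob(x^T\Lambda(Z)y>4\sqrt N)\le e^{-8N}$ for all unit vectors $x$ and $y$. The norm $\n{\Lambda(Z)}_{S_\infty}$ is at most twice the maximum of $x^T\Lambda(Z)y$ over $\frac14$-nets of the two spheres, and these nets can be taken of sizes at most $9^{\ell-1}$ and $9^r$ \cite[Sec. 4.4]{Vershynin}. The probability in \eqref{eqn-Lambda} is therefore at most $(9e^{-8})^N<\frac1{100}$.
\end{proof}

We can now choose $U$ and $V$. Below, $P_\cM$ is the orthogonal projection onto $\cM$.

\begin{proposition}\label{prop-frames}
Let $h\ge1$ be an integer, let $\cM\subset M_N$ be a subspace of dimension at most $\kappa(\Sigma)/(400h)$, and put $n=\max\{r,\lceil N/2\rceil\}$. For every $\eta>0$ there are $U\in\St(N,n)$, $V\in\St(N,r)$ and an orthonormal family $(F_i)$ in $M_{n,r}$ such that:
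\begin{enumerate}[(a)]
\item $\sum_iF_i^TF_i$ and $\sum_iF_iF_i^T$ have operator norm at most $260N/h$;
\item if $W\in M_{n,r}$ is orthogonal to every $F_i$, then
$$
\n{P_\cM(UW\Sigma V^T)}_{S_2}^2\le\eta\n{W}_{S_2}^2.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(U,V,A_1,\dots,A_h)$ be a random element of $\St(N,n)\times\St(N,r)\times\cM^h$ whose density, with respect to the product of the uniform and Lebesgue measures, is proportional to
$$
\exp\Big(-\frac12\sum_{t=1}^h\big(\n{U^TA_tV\Sigma}_{S_2}^2+\eta\n{A_t}_{S_2}^2\big)\Big).
$$
Write $H_t=U^TA_tV\Sigma$. We condition this measure in three ways.

First fix $U$ and $V$, and define $J:\cM\to M_{n,r}$ by $JA=U^TAV\Sigma$. The $A_t$ are then independent centered Gaussian vectors in $\cM$ with covariance $(J^*J+\eta)^{-1}$. Hence the $H_t=JA_t$ are independent centered Gaussians with covariance
\begin{equation}\label{eqn-covariance}
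J(J^*J+\eta)^{-1}J^*=JJ^*(JJ^*+\eta)^{-1}.
\end{equation}
This operator has trace at most $\dim\cM$, so
\begin{equation}\label{eqn-energy}
\E\sum_t\n{H_t}_{S_2}^2\le h\dim\cM\le\kappa(\Sigma)/400.
\end{equation}

Next fix $U$ and the $A_t$. Then $V$ is distributed as in Lemma \ref{lemma-Bingham}, with
$$
B=\sum_tA_t^TUU^TA_t,\qquad Y=\sum_tH_t^TH_t.
$$
Finally fix $V$ and the $A_t$. Then $U$ is distributed as in Lemma \ref{lemma-Bingham}, with $I_n$ in place of $\Sigma$ and
$$
B=\sum_tA_tV\Sigma^2V^TA_t^T,\qquad Y=\sum_tH_tH_t^T.
$$
Here $\kappa(I_n)\ge\kappa(\Sigma)$, because $n(N-n+1)\ge r(N-r+1)$ and $r\ge s$. In both cases $\tr Y=\sum_t\n{H_t}_{S_2}^2$. Averaging the conclusion of the lemma and using \eqref{eqn-energy}, we see that the event
\begin{equation}\label{eqn-event}
\Big\|\sum_tH_t^TH_t\Big\|_{S_\infty}\le65N\quad\text{and}\quad\Big\|\sum_tH_tH_t^T\Big\|_{S_\infty}\le65N
\end{equation}
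fails with probability at most $\frac4{100}$.

Fix a pair $(U,V)$ for which the conditional probability of failure is at most $\frac4{100}$. From now on, expectations are conditional on this pair. For a unit vector $x\in\R^r$, the variable $\xi=\sum_t\n{H_tx}_{\ell_2}^2$ is a nonnegative quadratic form in centered Gaussians, so $\E\xi^2\le3(\E\xi)^2$. If $\E\xi>0$, the Paley--Zygmund inequality gives $\Prob(\xi>\frac12\E\xi)\ge\frac1{12}>\frac4{100}$. This event must meet \eqref{eqn-event}, and so $\E\xi\le130N$. The same reasoning applies to the transposes. Hence
\begin{equation}\label{eqn-second-moments}
\n{\E H_1^TH_1}_{S_\infty}\le130N/h,\qquad\n{\E H_1H_1^T}_{S_\infty}\le130N/h.
\end{equation}

Take an orthonormal eigenbasis of $JJ^*$, and let $(F_i)$ consist of those basis vectors whose eigenvalue is at least $\eta$. By \eqref{eqn-covariance}, the coordinates of $H_1$ in this basis are independent, and those along the $F_i$ have variance at least $\frac12$. Therefore
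$$
\sum_iF_i^TF_i\le2\,\E H_1^TH_1,\qquad\sum_iF_iF_i^T\le2\,\E H_1H_1^T,
$$
and (a) follows from \eqref{eqn-second-moments}. For (b), note that $J^*W=P_\cM(UW\Sigma V^T)$, and that $\pair{JJ^*W}{W}\le\eta\n{W}_{S_2}^2$ when $W$ is orthogonal to the $F_i$.
\end{proof}

\section{The number of measurements needed to exclude a list of singular values}\label{sec-main}

We come to the main theorem.

\begin{theorem}\label{thm-main}
There are universal constants $c,C>0$ such that every nonzero list $\sigma=(\sigma_1\ge\dots\ge\sigma_N\ge0)$ of rank $r$ satisfies
$$
c\max\big\{N,\ \sr(\sigma)(N-r+1)\big\}<m(\sigma)\le N\min\big\{C\er(\sigma),\ N-r+1\big\}.
$$
In particular, for any $K\ge1$:
\begin{enumerate}[(a)]
\item if $r\le K\sr(\sigma)$, then $m(\sigma)\asymp_Kr(N-r+1)$;
\item if $r\le N/2$ and $\n{\sigma}_{\ell_1}\n{\sigma}_{\ell_\infty}\le K\n{\sigma}_{\ell_2}^2$, then $m(\sigma)\asymp_KN\er(\sigma)$.
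\end{enumerate}
\end{theorem}

Part (a) covers partial isometries, and more generally all lists with $\sigma_1/\sigma_r$ bounded. Part (b) allows $\sigma_1/\sigma_r$ to be arbitrarily large. For instance, let $0<p<1$ and $1\le k\le N/2$, and take the weak Schatten profile $\sigma_i=\max\{i,k\}^{-1/p}$ for $i\le N/2$, followed by zeros. Then $k\le\sr(\sigma)\le\er(\sigma)\le k/(1-p)^2$, so $m(\sigma)\asymp_pNk$.

\subsection{Lower bounds}

\begin{proposition}\label{prop-lower}
There is a universal constant $c>0$ such that, if $\sigma$ has rank $r\ge1$ and
\begin{equation}\label{eqn-few}
m\le c\max\big\{N,\ \sr(\sigma)(N-r+1)\big\},
\end{equation}
then the kernel of every linear map $\cA:M_N\to\R^m$ meets $\cO_\sigma$.
\end{proposition}

\begin{proof}
Normalize $\sigma_1=1$ and let $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$, so that \eqref{eqn-few} reads $m\le c\kappa(\Sigma)$. With $\delta$ from Corollary \ref{cor-marginals}, put $h=\lceil520/\delta\rceil$ and $c=1/(400h)$.

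Given $\eta>0$, apply Proposition \ref{prop-frames} to $\cM=(\ker\cA)^\perp$. Since $n\ge N/2$, we have $260N/h\le\delta n$. Corollary \ref{cor-marginals} thus provides $W\in\St(n,r)$ orthogonal to every $F_i$. Both $UW$ and $V$ have orthonormal columns, so
$$
X_\eta:=UW\Sigma V^T\in\cO_\sigma,\qquad\n{P_\cM X_\eta}_{S_2}^2\le\eta r.
$$
The set $\cO_\sigma$ is compact, and any limit point of $X_\eta$ as $\eta\to0$ lies in $\cO_\sigma\cap\ker\cA$.
\end{proof}

\begin{remark}
If $m\ge1$ and $k=\lceil2m/(cN)\rceil$ is at most $N/2$, then every kernel of $m$ measurements contains a partial isometry $X$ of rank $k$. It satisfies $\n{X}_{S_q}/\n{X}_{S_p}=k^{1/q-1/p}$ for all $p$ and $q$. In this range, one matrix with known singular values therefore witnesses all the lower bounds for Gelfand widths in \cite{CK}.
\end{remark}

\subsection{Upper bounds}

These follow directly from known constructions.

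\begin{proposition}\label{prop-upper}
If $\sigma$ has rank $r\ge1$, then $m(\sigma)\le N(N-r+1)$ and $m(\sigma)\le(C_0^2+1)N\er(\sigma)$.
\end{proposition}

\begin{proof}
If $\cA$ reads $N-r+1$ rows, then every matrix in its kernel has rank less than $r$. For the second bound, let $m=\lfloor C_0^2N\er(\sigma)\rfloor+1$ and take a map satisfying \eqref{eqn-MWP}. Every $X\in\cO_\sigma$ has $\n{X}_{S_2}/\n{X}_{S_1}=\er(\sigma)^{-1/2}>C_0\sqrt{N/m}$, so it lies outside the kernel.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}
The two general bounds are Propositions \ref{prop-lower} and \ref{prop-upper}. Part (a) follows from $\er(\sigma)\le r$ and
$$
N\min\{r,N-r+1\}\le2r(N-r+1).
$$
The hypotheses of (b) give $N-r+1\ge N/2$ and $\er(\sigma)\le K^2\sr(\sigma)$, so the two bounds match there as well.
\end{proof}

\begin{remark}\label{remark-gap}
Theorem \ref{thm-main} can leave a gap when $\sr(\sigma)$ is much smaller than $\er(\sigma)$, or when $\sr(\sigma)$ and $N-r$ are both much smaller than $N$. The second hypothesis in (b) cannot simply be dropped, as the following example shows.

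Let $d\ge2$ and $N=d^5$. By \eqref{eqn-MWP} there is a subspace $L_0\subset M_d$ of codimension at most $Cd$ on which $2\n{X'}_{S_2}\le\n{X'}_{S_1}$, and hence $\sigma_1(X')\le(d-1)\sigma_2(X')$. The subspace $L=L_0\otimes M_{N/d}$ of $M_N$ has codimension at most $CN^{9/5}$.

Suppose that $X\in L$ has $\sigma_1(X)=1$ and $\sigma_2(X)=a$. Write $X=uv^T+D$ with unit vectors $u,v$ and $\n{D}_{S_\infty}=a$. Viewing $u$ and $v$ as matrices with $d$ rows, we find unit vectors $x,y\in\R^{N/d}$ such that $(I\otimes x)^Tu$ and $(I\otimes y)^Tv$ have norm at least $d^{-1/2}$. The matrix $X'=(I\otimes x)^TX(I\otimes y)$ lies in $L_0$ and has $\sigma_1(X')\ge1/d-a$ and $\sigma_2(X')\le a$. Thus $a\ge d^{-2}>N^{-1/2}$.

The list $\sigma=(1,N^{-1/2},\dots,N^{-1/2},0,\dots,0)$ of rank $\lfloor N/2\rfloor$ therefore has $m(\sigma)\le CN^{9/5}$, although $N\er(\sigma)\asymp N^2$. We do not know the order of $m(\sigma)$ for lists of this kind.
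\end{remark}

\subsection{Consequences for recovery}

Suppose that the singular values of the unknown matrix are given in advance. Following \cite[Sec. 10.1]{FR}, let $E^m_{\ada}(\cO_\sigma,S_q^N)$ be the least worst-case $S_q$-error over $\cO_\sigma$ of a deterministic reconstruction from $m$ adaptively chosen linear measurements. Below the threshold \eqref{eqn-few}, the measurements do not reduce this error at all.

\begin{corollary}\label{cor-recovery}
If $m$ satisfies \eqref{eqn-few}, then $E^m_{\ada}(\cO_\sigma,S_q^N)=\n{\sigma}_{\ell_q}$ for all $1\le q\le\infty$.
\end{corollary}

\begin{proof}
Always returning $0$ gives error $\n{\sigma}_{\ell_q}$. Conversely, given an adaptive scheme, let $\cA$ consist of the functionals that it uses on the input $0$, and take $X\in\cO_\sigma\cap\ker\cA$. The inputs $X$ and $-X$ produce the same measurements, so the error on one of them is at least $\n{X}_{S_q}$.
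\end{proof}

In the other direction, suppose that $\cA$ satisfies \eqref{eqn-MWP}, and that $\widehat X$ has least nuclear norm among the matrices with the same measurements as $X\in\cO_\sigma$. Then $X-\widehat X\in\ker\cA$ and $\|X-\widehat X\|_{S_1}\le2\n{\sigma}_{\ell_1}$. Hence $\|X-\widehat X\|_{S_2}\le\frac12\n{\sigma}_{\ell_2}$ as soon as $m\ge16C_0^2N\er(\sigma)$. For the lists in Theorem \ref{thm-main}(b), a constant factor in $m$ thus separates the range where no method improves on returning $0$ from the range where nuclear norm minimization halves the error.

\end{document}
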